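# Secret Device Scheduling Is Asymptotically Optimal for Over-the-Air Federated Learning with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what device scheduling can gain in differentially private over-the-air federated learning (DP-OTA-FL) when the schedule is hidden from the base station. In the proposed scheme, SS-DPOTAFL, each device tosses one private coin to choose between two signed transmit gains. For high-dimensional models and a small privacy failure probability, we prove that this scheme attains the minimax aggregation error, leading constant included, among all protocols protected by channel noise. The competing protocols may use nonlinear codes, unlimited bandwidth and full feedback. Among protocols without private coins, ordinary aligned transmission is optimal. Secret scheduling is strictly better exactly when privacy, rather than power, limits the alignment coefficient. With enough power, it reduces the squared error by a factor between 1.94 and 4 at every privacy level. The same constants hold for smooth strongly convex learning.

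## I. Introduction

Federated learning (FL) [1] trains a model from gradients that edge devices send to a base station (BS). When these gradients are added over the air, the receiver noise perturbs their sum and can provide differential privacy (DP) [2]. The design problem is then to deliver as strong a signal as the noise can hide.

In [3], the gradients are aligned to a common received amplitude and supplemented with artificial noise. The works [4], [5] obtain privacy by limiting that amplitude. Yan, Wang, Pan and Chai [6] optimize the amplitude jointly with the set of participants. Their Lemma 2 finds that scheduling is useless once every channel can support the privacy limit. Hidden random participation was introduced to DP-OTA-FL in [7], [8], which give privacy amplification bounds. Other results suggest that little can be gained at a fixed privacy level. Subsampling was found to increase the effective noise in [9], and Gaussian noise is asymptotically the best additive noise in high dimension [10]. Converses are known for non-private over-the-air estimation and optimization [11], [12], and at the level of rates for private interactive FL [13].

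We ask whether scheduling remains useless in the case isolated by [6] if the devices draw the schedule in secret, and whether any other form of coding can do better. Both answers are negative. In the regime specified below, the privacy limit $\epsilon/2$ on the normalized amplitude in [6] is replaced by the value of a scalar moment problem, whose solution has two atoms. To our knowledge, this is the first sharp minimax constant for DP-OTA-FL over all interactive protocols. The result is consistent with [10] because our perturbation is multiplicative.

Several tools are borrowed. Random sign changes go back to randomized response [14]. The last step of our converse is a van Trees, or fingerprinting, argument [15], [16], combined with the log-determinant potential of Lai and Wei [17]. Ratios of moment generating functions appear in the lower bound for shuffled summation in [18]. The main new step is to show that privacy forces our moment constraint on every feedback code.

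## II. System Model and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The noise variance and the gradient bound are normalized to one.

### A. Over-the-Air Federated Learning

There are $N$ devices. Device $k$ holds data $x_k$ and an independent private coin $\omega_k$, which may have any distribution. A *protocol* uses a public random seed $y_0$ and any finite number $n$ of real channel uses:

$$y_t=\sum_{k=1}^N F_{k,t}(x_k,\omega_k,y_0,\dots,y_{t-1})+z_t,\qquad z\sim\mathcal N(0,I_n).$$

The encoders are arbitrary measurable maps. The signal $F_k=(F_{k,t})_{t\le n}$ must satisfy $|F_k|\le c_k$ for all arguments. One round of [6] has $n=d$ and $c_k=|h_k|\sqrt{P_k}$, where $d$ is the model dimension, $h_k$ the channel and $P_k$ the power limit.

The BS observes $Y=(y_0,y)$, where $y=(y_1,\dots,y_n)$. A protocol is *open* if it uses no private coins. Open protocols include all random or adaptive schedules chosen by the BS.

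In the aggregation problem, $x_k$ is a gradient in the unit ball of $\mathbb R^d$. The BS estimates $\bar x=N^{-1}\sum_kx_k$, and the error of an estimate $\hat x$ is $\sup_x\mathbb E|\hat x-\bar x|^2$.

Call a vector *causal* if its $t$-th entry depends only on $y_0,\dots,y_{t-1}$ and on variables drawn independently of $z$. For causal $F$ with $|F|\le a$, the likelihood ratio

$$\mathcal E(F)=\exp\left(\langle F,z\rangle-|F|^2/2\right)$$

has mean one. Applying this to multiples of $F$ shows that $\langle F,z\rangle$ is sub-Gaussian with variance proxy $a^2$. Also $\mathbb E\langle F,z\rangle^2=\mathbb E|F|^2$. Since $|e^u-1-u|\le u^2e^{|u|}$, for $a\le1$ we have

$$\|\mathcal E(F)-1\|_2=O(a),\qquad \|\mathcal E(F)-1-\langle F,z\rangle\|_2=O(a^2).\tag{1}$$

### B. Differential Privacy

**Definition 1.** A protocol is $(\epsilon,\xi)$-DP if the following holds for every $k$ and every two inputs that differ only in $x_k$. The two laws $P,P'$ of $(Y,(\omega_l)_{l\ne k})$ satisfy $P(A)\le e^\epsilon P'(A)+\xi$ for all events $A$.

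Thus a device relies only on the channel noise and on its own coin. The analysis in [6] has the same feature, and its sensitivity bound also allows an arbitrary replacement of one gradient. Following [6], we put $\phi=\sqrt{2\ln(1.25/\xi)}$.

## III. DP-OTA-FL with Secret Scheduling

Suppose that $c_k\ge C/\phi$ for all $k$.

**Definition 2.** A random variable $U\in[-C,C]$ is *$\epsilon$-admissible* if $M(s)=\mathbb Ee^{sU}$ satisfies

$$M(s)\le e^\epsilon M(s')\qquad\text{for all }s,s'\in[-1,1].\tag{2}$$

Let $\gamma=\gamma(\epsilon,C)$ be the largest mean of such a variable. Let $\gamma_0=\min\{C,\epsilon/2\}$ be the largest admissible constant.

By weak compactness, the maximum is attained and $\gamma$ is right-continuous in $C$.

Put $\psi^2=2\ln(8/\xi)+2C$, so that $\psi\ge\phi$. In SS-DPOTAFL, device $k$ privately draws a copy $U_k$ of $U$ and sends

$$F_k=U_kG_k/\psi.$$

Here $G_k$ is a causal function of its data and the feedback, with $|G_k|\le1$. For aggregation, one round suffices: take $G_k=x_k$ and $\hat x=\psi y/(N\,\mathbb EU)$. This estimate is unbiased, and

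$$\mathbb E|\hat x-\bar x|^2\le\frac{d\psi^2}{N^2(\mathbb EU)^2}+\frac{\operatorname{Var}U}{N(\mathbb EU)^2}.\tag{3}$$

A constant $U$ gives aligned transmission. The value zero means that the device stays silent, and a negative value means that it sends its gradient reversed.

## IV. Privacy and Convergence Analysis and Problem Formulation

### A. Privacy and Convergence Analysis

*1) Assumptions.* Limits are taken along a sequence of systems with $d\to\infty$. The constants $\epsilon,C>0$ are fixed.

**Assumption 1.** We have $\xi\to0$, $\phi^2\le d$, and $\sqrt d\,\phi\ll N\ll d\phi^2$.

With $\Delta=\sqrt d\,\phi/N$, the last condition says that $\Delta\to0$ and $1/N=o(\Delta^2)$. For example, one may take $N=\lfloor d^a\rfloor$ with $1/2<a\le1$, and $\xi=N^{-2}$.

**Assumption 2.** All devices have $\phi c_k\ge C$. For each $C'>C$, the fraction of devices with $\phi c_k\le C'$ is eventually bounded away from zero.

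The remaining devices may be arbitrarily strong.

*2) Privacy analysis.*

**Lemma 1.** If $U$ is $\epsilon'$-admissible, then SS-DPOTAFL is $(\epsilon'+C^2/(2\psi^2),\,\xi/2)$-DP.

*Proof:* Fix the other devices' coins and put $y^\circ=y-\sum_{l\ne k}F_l$. Let $G,G'$ correspond to two values of $x_k$. Set $s=\langle G,y^\circ\rangle/\psi$ and $s'=\langle G',y^\circ\rangle/\psi$. Relative to the execution in which device $k$ is silent, the density of $Y$ under the first value is

$$\mathbb E_U\exp\left(Us-\frac{U^2|G|^2}{2\psi^2}\right)\in\left[e^{-C^2/(2\psi^2)}M(s),\,M(s)\right].$$

The same holds for the second value with $s'$. The privacy loss is therefore at most $\epsilon'+C^2/(2\psi^2)$ whenever $|s|,|s'|\le1$.

Under the first value, $y^\circ=U_kG/\psi+z$. Hence $\psi s$ and $\psi s'$ lie within $C/\psi$ of $\langle G,z\rangle$ and $\langle G',z\rangle$, respectively. The exceptional event has probability at most

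$$4e^{-(\psi-C/\psi)^2/2}\le4e^{C-\psi^2/2}=\xi/2.\qquad\blacksquare$$

*3) Error and convergence analysis.* Let $\mathcal R$ be the infimum of the aggregation error over all $(\epsilon,\xi)$-DP protocols. Let $\mathcal R_0$ be the infimum over the open ones.

**Theorem 1.** Under Assumptions 1 and 2,

$$\mathcal R=(1+o(1))\frac{d\phi^2}{N^2\gamma^2},\qquad \mathcal R_0=(1+o(1))\frac{d\phi^2}{N^2\gamma_0^2}.$$

One round of SS-DPOTAFL attains the first value. One round of aligned transmission attains the second.

*Proof:* Let $U$ attain $\gamma$, and fix $\lambda\in(0,1)$. Since $M$ is strictly convex, its maximum on $[-\lambda,\lambda]$ is smaller than its maximum on $[-1,1]$. Thus $\lambda U$ is $\epsilon'$-admissible for some $\epsilon'<\epsilon$. By Lemma 1, the scheme with gain $\lambda U$ is eventually $(\epsilon,\xi)$-DP.

Since $\psi/\phi\to1$, its error (3) is at most $(1+o(1))\Delta^2/(\lambda\gamma)^2$. Now let $\lambda\uparrow1$. The same argument applies to $U\equiv\gamma_0$. The lower bounds are proved in Appendix A. ∎

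Next let the data of device $k$ be a loss $L_k$ on a public closed ball $\mathcal W$. Assume that $\nabla L_k$ is $\zeta$-Lipschitz and bounded in norm by one on $\mathcal W$. Assume also that $L=N^{-1}\sum_kL_k$ is $\varrho$-strongly convex there, with minimizer $m^*\in\mathcal W$. Both $c_k$ and $(\epsilon,\xi)$ now refer to the entire training process.

**Corollary 1.** Fix $\zeta\ge\varrho>0$ and allow $T\ge2/\Delta$ rounds of $d$ channel uses. Under Assumptions 1 and 2, the minimax value of $\mathbb E|m^T-m^*|^2$ over these problems, for the worst ball, is

$$(1+o(1))\frac{d\phi^2}{\varrho^2N^2\gamma^2}.$$

For open protocols, $\gamma$ is replaced by $\gamma_0$.

*Proof:* See Appendix B. ∎

### B. Optimization Problem for Secret Scheduling

Because $M$ is convex, the best schedule solves a linear program in the law of $U$:

$$\mathbf{P1}.\quad\max\ \mathbb EU\quad\text{s.t.}\quad|U|\le C,\qquad M(\pm1)\le e^\epsilon M(s)\ \text{ for all }s\in[-1,1].$$

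By Theorem 1, secrecy improves the error by the factor $(\gamma/\gamma_0)^2$. We distinguish the same two cases as [6].

*1) The case $C\le\epsilon/2$.* The constant $U\equiv C$ is feasible, so $\gamma=\gamma_0=C$. Neither secrecy nor coding helps.

*2) The case $C>\epsilon/2$.* Here [6] schedules every device at amplitude $\epsilon/(2\phi)$.

**Lemma 2.** If $C>\epsilon/2$, then $\epsilon/2<\gamma\le\epsilon$.

*Proof:* Jensen's inequality gives $e^{\mathbb EU}\le M(1)\le e^\epsilon M(0)=e^\epsilon$.

For $U\ge0$, the function $M$ is nondecreasing, so (2) is equivalent to

$$\mathbb E\sinh(U-\epsilon/2)\le0.\tag{4}$$

Let $U=0$ with probability $q$, and $U=\epsilon/2+u$ otherwise, where $(1-q)\sinh u=q\sinh(\epsilon/2)$. For small $q>0$, this law is feasible and

$$\mathbb EU=\epsilon/2+q\left(\sinh(\epsilon/2)-\epsilon/2\right)+O(q^2)>\epsilon/2.\qquad\blacksquare$$

**Lemma 3.** If $C>\epsilon/2$, every solution of P1 is supported on exactly two points.

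*Proof:* Lemma 2 excludes a single point. The constraints of P1 form a continuous family indexed by $\{\pm1\}\times[-1,1]$, and $U\equiv0$ satisfies them strictly. The multiplier theorem [19, §8.3] gives a finite nonnegative measure on the active constraints such that the optimal law maximizes the Lagrangian.

An active constraint must have $s=s_0$, the unique minimizer of $M$ on $[-1,1]$. Hence, for some real $a$ and some $\nu_\pm\ge0$, the function

$$p(u)=a-u+\nu_+e^u+\nu_-e^{-u}-(\nu_++\nu_-)e^{\epsilon+s_0u}$$

is nonnegative on $[-C,C]$ and vanishes on the support.

If $p''\equiv0$, then $p$ has slope $-1$ and only one zero. Otherwise $p''$ is a nontrivial combination of $j\le3$ distinct exponentials. By Rolle's theorem, $p$ then has at most $j+1\le4$ real zeros, counted with multiplicity.

Zeros inside $(-C,C)$ are at least double. Three support points would therefore force $j=3$, with simple zeros at $\pm C$. Then $\nu_+>0$ and $s_0<1$, so $p(u)\to+\infty$ as $u\to+\infty$. But $p$ is negative just to the right of $C$, which produces a fifth zero. ∎

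**Lemma 4.** For every $\epsilon>0$ and all sufficiently large $C$, we have $\gamma\ge0.697\epsilon$. If $C\ge\epsilon\ge1$, then $\gamma\ge\epsilon-\ln\epsilon-1$.

*Proof:* Put $a=\epsilon/1.29$ and $U=a-4.5P$, where $P$ is Poisson with mean $a/45$. Then

$$\mathbb EU=0.9a>0.697\epsilon,\qquad \ln M(s)=a\left(s+\frac{e^{-4.5s}}{45}\right)-\frac a{45}.$$

The convex function in parentheses is below $1.0004$ at $s=\pm1$. Its minimum is $(1-\ln10)/4.5>-0.2895$. Thus (2) holds strictly. The strict inequalities survive conditioning $P$ on a large finite range, which makes $U$ bounded.

For the second claim, take $U=0$ with probability $1/\epsilon$, and $U=\epsilon-\ln\epsilon$ otherwise. Then $1/\epsilon\le M\le e^\epsilon/\epsilon$ on $[-1,1]$, and $\mathbb EU\ge\epsilon-\ln\epsilon-1$. ∎

With enough power, the improvement factor therefore lies in $[1.94,4]$ and tends to $4$ as $\epsilon\to\infty$.

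**Remark 1.** Reversed transmissions are essential when $\epsilon$ is small. Since $u-\sinh u$ is decreasing, (4) gives $\mathbb EU\le\sinh(\epsilon/2)$ for every admissible $U\ge0$. For on–off gains, the kind of randomization used in [7], [8], the improvement factor tends to one as $\epsilon\to0$.

## V. Numerical Results

We evaluate one finite system from exact formulas. By [20], a shift of length $a$ in unit Gaussian noise is $(\epsilon,\xi)$-DP exactly when $\xi$ is at least

$$\xi_G(\epsilon,a)=\Phi(a/2-\epsilon/a)-e^\epsilon\Phi(-a/2-\epsilon/a),$$

where $\Phi$ is the standard normal distribution function. Take $d=21840$ and $\epsilon=10$, as in [6], with $\xi=10^{-5}$, $N=1000$ and $c_k\ge1.6$.

Since $\xi_G(10,2.02)\approx1.3\times10^{-5}$, aligned transmission needs an amplitude below $1.01$. Its unbiased estimate has error above $0.0214$.

Now let each device stay silent with probability $0.1$ and otherwise use amplitude $1.6$. We have $\xi_G(10-\ln10,1.6)\approx8.1\times10^{-6}$. Subtract the other devices' signals, let $P_x$ be the law of what remains, and let $P_\circ$ be the law of pure noise. Then

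$$P_x(A)\le0.1e^{10}P_\circ(A)+\xi\le e^{10}P_{x'}(A)+\xi.$$

The scheme is thus private, and its error is at most $d/(1.44N)^2+1/(9N)<0.0107$. This unoptimized secret schedule already halves the error of exactly calibrated alignment.

## VI. Conclusion

A secret choice between two transmit gains attains the exact asymptotic minimax error of DP-OTA-FL, and aligned transmission attains it among open protocols. The converse assumes $N\ll d\phi^2$, weakest budgets within a fixed multiple of the privacy limit, and privacy that does not rely on other devices' coins. We have not determined the optimal constant without these conditions.

## Appendix A: Proof of the Lower Bounds

### 1) Reduction to a Gaussian prior

Fix $C'>C$. Give every device with $\phi c_k>C'$ the data $0$, and add its coin to the public seed. Its signal can then be subtracted causally. This leaves a private protocol for $N'=\Omega(N)$ devices, and the target is $N'/N$ times their mean. The factor $(N'/N)^2$ converts the claimed bound for $N'$ into the claimed bound for $N$. Letting $C'\downarrow C$ at the end, we may assume that

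$$|F_k|\le c:=C/\phi\quad\text{for all }k.$$

Fix $K,\delta>0$ and put $r=K\Delta$. Let $\mu\in[-r,r]^d$ have density

$$p(\mu)=\prod_i r^{-1}\cos^2\left(\frac{\pi\mu_i}{2r}\right),\qquad\text{so that}\quad \|\nabla\ln p\|_2=\frac{\pi\sqrt d}{r}.$$

Draw independent $g_l\sim\mathcal N(0,I_d)$. Let $x_l$ be the projection of $(\mu+g_l)/((1+\delta)\sqrt d)$ onto the unit ball. Since $r\to0$, this projection has mean squared displacement $e^{-\Omega(d)}$. Therefore

$$\left\|\bar x-\frac{\mu}{(1+\delta)\sqrt d}\right\|_2\le N^{-1/2}+e^{-\Omega(d)}=o(\Delta).\tag{5}$$

As $K$ and $\delta$ are arbitrary, it suffices to prove that every estimator $\hat\mu(Y)$ satisfies

$$\|\hat\mu-\mu\|_2\ge(1-o(1))\frac{\sqrt d\,\Delta}{\gamma+2\delta+\pi/K}.\tag{6}$$

By projecting, we may assume that $\hat\mu\in[-r,r]^d$.

Write $w_l=(g_l,\omega_l)$. For any $w=(g,\omega)$, let $F_l(w)$ be the signal that encoder $l$ computes from $\mu+g$ and $\omega$ *along the actual transcript $Y$*. Let $\mathbb E'$ average over a fresh $w$ with $(\mu,Y)$ held fixed. Define

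$$\bar F_l=\mathbb E'F_l(w),\qquad B_l=\phi\,\mathbb E'[F_l(w)g^{\mathsf T}],\qquad B=\frac1N\sum_lB_l.$$

The columns of these $n\times d$ matrices are causal. For fixed $Y$, the matrix $B_l=\phi\nabla_\mu\bar F_l$ is smooth in $\mu$. Bessel's inequality for the Hermite polynomials of degrees one and two gives

$$\|B_l\|_F\le C,\qquad\sum_i\|\partial_{\mu_i}B_l\|_F^2\le2C^2.\tag{7}$$

The same bounds hold for $B$.

### 2) A consequence of privacy

The idea is that a change in the data of a few other devices imitates a rare noise event. The transcript is held fixed during this change, so feedback cannot react to it.

Fix $\kappa>0$, $\eta\in(0,1)$ and $\rho_1,\rho_2\in(-1,1)$. Independently of the execution, draw a uniform index $k$ and independent standard Gaussian vectors $v,\tilde g^1,\tilde g^2\in\mathbb R^d$. For $j=1,2$, put

$$g^j=\rho_jv+\sqrt{1-\rho_j^2}\,\tilde g^j,\qquad H_j=\mathbb E_\omega\exp\left(\kappa\phi\langle F_k(g^j,\omega),Bv\rangle\right).$$

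Let $\chi$ be the indicator of $\{\kappa|Bv|\le1-\eta\}$, and define

$$X=\chi\,(H_1-e^\epsilon H_2)_+\in[0,e^C].$$

**Lemma 5.** $\mathbb EX\to0$.

*Proof:* Let $b=\lfloor\min\{N/2,\phi^{9/4}\}\rfloor$ and $\alpha=\kappa\phi^2/b$. Since $N/\phi^2\ge1/\Delta$, we have $\alpha\to0$.

Choose a uniform set $\mathcal B$ of $b$ devices other than $k$. For $l\in\mathcal B$, let $w'_l$ consist of a fresh coin and the vector $-\alpha v+\sqrt{1-\alpha^2}\,g'_l$, where $g'_l$ is a fresh standard Gaussian. Define the causal vector

$$D=F_k(w_k)+\sum_{l\in\mathcal B}\left(F_l(w_l)-F_l(w'_l)\right).$$

We first show that

$$\|D/\phi-\kappa Bv\|_2\to0.\tag{8}$$

Silencing two devices $l\ne l'$ changes the joint law of all variables by relative entropy at most $2c^2$. By Pinsker's inequality, the change in total variation is at most $c$. Under the silenced law, $w_l$, $w_{l'}$ and $(\mu,Y)$ are independent. The inner product of $F_l(w_l)-\bar F_l$ and $F_{l'}(w_{l'})-\bar F_{l'}$ then has mean zero, and it is always bounded by $4c^2$. Under the actual law, it follows that

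$$\mathbb E\Big|\sum_{l\in\mathcal B}(F_l(w_l)-\bar F_l)\Big|^2\le4bc^2+8b^2c^3=o(\phi^2).$$

Given $(\mu,Y,v,\mathcal B)$, the vectors $F_l(w'_l)$ are independent, with total variance at most $bc^2=o(\phi^2)$. By the Hermite expansion, their conditional means are $\bar F_l-\alpha B_lv/\phi$ plus remainders of $L^2$ norm at most $\alpha^2c$. The sum of the remainders has norm at most $b\alpha^2c=o(\phi)$.

Finally, $\mathcal B$ is marginally uniform, so $\mathbb E\|\sum_{l\in\mathcal B}(B_l-B)\|_F^2\le bC^2$. Since $\alpha b=\kappa\phi^2$, these estimates prove (8).

Now consider two hypothetical executions, $j=1,2$. Devices in $\mathcal B$ use $w'_l$, device $k$ uses $g^j$ with a fresh hidden coin, and the others keep $w_l$. Condition on all the drawn variables except the transcript and this hidden coin. The density of $Y$ in execution $j$, relative to the actual execution, is $\Lambda\tilde H_j$, where

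$$\Lambda=\mathcal E(-D),\qquad\tilde H_j=\mathbb E_\omega\left[e^{\langle F_k(g^j,\omega),D\rangle}\,\mathcal E(F_k(g^j,\omega))\right].$$

The two hypothetical executions differ only in the data of device $k$. Definition 1 therefore gives

$$\mathbb E\left[\Lambda(\tilde H_1-e^\epsilon\tilde H_2)_+\right]\le\xi.$$

Let $\mathcal G$ be the event that $\chi=1$, $|D|\le(1-\eta/2)\phi$ and $\langle D,z\rangle\le\phi^{3/2}$. By (8) and $\mathbb E\langle D,z\rangle^2=\mathbb E|D|^2=O(\phi^2)$, the event $\{\chi=1\}\setminus\mathcal G$ has probability $o(1)$. On $\mathcal G$,

$$\Lambda/\xi\ge0.8\exp(\eta\phi^2/4-\phi^{3/2})\to\infty.$$

Thus $\mathbb E[1_{\mathcal G}(\tilde H_1-e^\epsilon\tilde H_2)_+]\to0$. Moreover, (1) and (8) give

$$\mathbb E[1_{\mathcal G}|\tilde H_j-H_j|]\le e^C\left(O(c)+C\|D/\phi-\kappa Bv\|_2\right)\to0.$$

Since $X$ is bounded, the lemma follows. ∎

### 3) Extracting an admissible gain

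Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $B^{\mathsf T}B$, and put $\beta_J=(\sum_{i>J}\lambda_i)^{1/2}\le C$.

**Lemma 6.** There is a fixed $J$ such that $\Pr(\beta_J>\gamma+\delta)\to0$. For open protocols, this holds with $\gamma_0$ in place of $\gamma$.

*Proof:* Let $\Pi$ project onto the top $J$ eigenvectors, and put $B'=B(I-\Pi)$. Then $\|B'\|_F=\beta_J$ and $\|B'\|_{\rm op}^2\le C^2/J$.

Given $(\mu,Y)$, modify the law of $(v,g^1,g^2)$ on the range of $\Pi$ only. There, make the three components independent, with $g^1,g^2$ standard and $v\sim\mathcal N(0,J^{-2}I)$. Write $\tilde{\mathbb E}$ for the resulting conditional expectation. Each $g^j$ remains standard Gaussian.

The modified law has a density relative to the original one, and the distribution of this density depends only on $J,\rho_1,\rho_2$. Since $X$ is bounded, truncating the density and applying Lemma 5 shows that $\tilde{\mathbb E}X\to0$ in probability for each fixed $J$.

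Suppose that no $J$ has the claimed property. Enumerate the rational parameter tuples $(\kappa,\eta,\rho_1,\rho_2)$. For each $J$, we can choose a system and a realization $(\mu,Y)$ such that $\beta_J>\gamma+\delta$ and $\tilde{\mathbb E}X\le1/J$ for the first $J$ tuples. Let $J\to\infty$ along these choices, passing to a subsequence on which $\beta_J\to\beta>\gamma$.

Under the modified law, $\tilde{\mathbb E}|B\Pi v|^2\le C^2/J^2$. Also $|B'v|^2$ has mean $\beta_J^2$ and variance at most $2C^4/J$. Hence $|Bv|\to\beta$ in probability.

With $k$ uniform and $(g,\omega)$ fresh, set

$$U_J=\phi\langle F_k(g,\omega),B'g\rangle/\beta.$$

We have $|U_J|\le C|B'g|/\beta$, and $|B'g|\to\beta$ in $L^2$. Furthermore,

$$\mathbb EU_J=\operatorname{tr}(B^{\mathsf T}B')/\beta=\beta_J^2/\beta.$$

Along a further subsequence, $U_J$ converges in law to some $U\in[-C,C]$ with $\mathbb EU=\beta$.

On the kernel of $\Pi$, the Gaussian vector $v-\rho_jg^j$ is independent of $g^j$ and has covariance at most $I$. Consequently,

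$$\phi\langle F_k(g^j,\omega),Bv\rangle=\rho_j\phi\langle F_k(g^j,\omega),B'g^j\rangle+\text{error},$$

where the error has $L^2$ norm at most $C^2/\sqrt J+C^2/J$.

Take a rational tuple with $\kappa\beta<1-\eta$. Then $\chi\to1$ in probability. The exponent in $H_j$ is bounded by $C$ when $\chi=1$, so

$$\tilde{\mathbb E}[\chi H_j]\to\mathbb Ee^{\kappa\beta\rho_jU}.$$

Since $\tilde{\mathbb E}X\to0$, we obtain $M(\kappa\beta\rho_1)\le e^\epsilon M(\kappa\beta\rho_2)$. These argument pairs are dense in $[-1,1]^2$. Thus $U$ is $\epsilon$-admissible, contradicting $\mathbb EU=\beta>\gamma$.

For an open protocol, repeat the argument with $\gamma_0$. There is no average over $\omega$, so $\tilde{\mathbb E}[\chi\ln H_j]\to\kappa\rho_j\beta^2$. Also

$$\chi(\ln H_1-\ln H_2-\epsilon)_+\le e^CX.$$

Hence $\kappa\beta^2(\rho_1-\rho_2)\le\epsilon$. Letting $\kappa\uparrow1/\beta$ and $\rho_1=-\rho_2\uparrow1$ gives $\beta\le\epsilon/2$. Together with $\beta\le C$, this contradicts $\beta>\gamma_0$. ∎

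### 4) Discarding the top eigenvalues

For $\tau>0$, let $Q=(I+B^{\mathsf T}B/\tau)^{-1}$. Write $a_t^{\mathsf T}$ for row $t$ of $B$, and put

$$V_t=\tau I+\sum_{s\le t}a_sa_s^{\mathsf T},\qquad W_t=\sum_{s\le t}z_sa_s.$$

The row $a_t$ is determined before $z_t$, and $V_t\succeq V_{t-1}$. As in [17], the conditional expected increment of $W_t^{\mathsf T}V_t^{-1}W_t$ is therefore at most

$$a_t^{\mathsf T}V_t^{-1}a_t=1-\frac{\det V_{t-1}}{\det V_t}\le\ln\frac{\det V_t}{\det V_{t-1}}.$$

Summing over $t$ and using $Q^2\preceq Q=\tau V_n^{-1}$ gives

$$\|QB^{\mathsf T}z\|_2^2\le\tau\,\mathbb E\sum_i\ln(1+\lambda_i/\tau)\le J\tau\ln(1+C^2/\tau)+\mathbb E\beta_J^2.$$

Take $J$ from Lemma 6, and then fix $\tau$ small. For all large $d$,

$$\|QB^{\mathsf T}z\|_2\le\gamma+2\delta.\tag{9}$$

### 5) The van Trees step

Put $u=\hat\mu-\mu$ and $h=Qu$. Then $h$ is a function of $(\mu,Y)$ with $|h|\le2r\sqrt d$.

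Given the vectors $\mu+g_l$, the law of $Y$ does not depend on $\mu$. The prior vanishes on the boundary of the cube. Integration by parts in $\mu$ thus yields

$$-\mathbb E\operatorname{div}_\mu h=\sum_l\mathbb E\langle h,g_l\rangle+\mathbb E\langle h,\nabla\ln p\rangle.\tag{10}$$

We first bound the left side. We have $\operatorname{tr}Q\ge d-C^2/\tau$. Since $\|BQ\|_{\rm op}\le\sqrt\tau/2$, differentiating the inverse gives $\|\partial_{\mu_i}Q\|_{\rm op}\le\|\partial_{\mu_i}B\|_F/\sqrt\tau$. By (7) and Cauchy–Schwarz,

$$-\operatorname{div}_\mu h\ge d-C^2/\tau-2r\sqrt d\cdot C\sqrt{2d/\tau}=d-o(d).\tag{11}$$

For the right side, let $\mathbb E^\circ$ refer to the law with device $l$ silent. Under this law, $z^\circ=y-\sum_{l'\ne l}F_{l'}(w_{l'})$ is the channel noise, and $w_l$ is independent of $(\mu,Y,z^\circ)$. The actual law has relative density $\mathcal E(F_l(w_l))$, formed with $z^\circ$.

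Expand this density using (1). The constant term contributes zero, and $\mathbb E^\circ\langle h,g_l\rangle^2\le4r^2d$. Therefore

$$\begin{aligned}\mathbb E\langle h,g_l\rangle&=\mathbb E^\circ\left[\langle h,g_l\rangle\langle F_l(w_l),z^\circ\rangle\right]+O(c^2r\sqrt d)\\&=\phi^{-1}\mathbb E^\circ\langle h,B_l^{\mathsf T}z^\circ\rangle+O(c^2r\sqrt d)\\&=\phi^{-1}\mathbb E\langle h,B_l^{\mathsf T}z\rangle+O(c^2r\sqrt d).\end{aligned}$$

The last line uses the first bound in (1), together with $\mathbb E^\circ|B_l^{\mathsf T}z^\circ|^2\le C^2$ and $|z^\circ-z|\le c$.

The errors sum to $O(Nc^2r\sqrt d)=O(d/\phi)=o(d)$. Combining this with (9)–(11) gives

$$d-o(d)\le\|u\|_2\,\frac N\phi\left(\gamma+2\delta+\frac\pi K\right),$$

which is (6). For open protocols, the same proof applies with $\gamma_0$. ∎

## Appendix B: Proof of the Convergence Result

Rescale so that $\varrho=1$. Strong convexity and the gradient bound imply that $\mathcal W$ has diameter at most $2$.

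*Upper bound.* In a phase of $S$ rounds with gain $U$, each device draws $U_k$ once. It takes $G_k$ to be the concatenation of $\nabla L_k(m^{t-1})/\sqrt S$ for $t\le S$. The BS multiplies each received block by $\sqrt S\,\psi/(N\mathbb EU)$ and makes a projected gradient step of size $1/(t+\zeta)$.

First suppose that all the weights $U_k/\mathbb EU$ equal one. Put $a_t=\mathbb E|m^t-m^*|^2$ and $s^2=d\psi^2/(N\mathbb EU)^2$. The gradient map contracts distances by the factor $1-1/(t+\zeta)$, and the projection is nonexpansive. Hence

$$(t+\zeta)^2a_t\le(t+\zeta-1)^2a_{t-1}+Ss^2,\qquad\text{so}\quad a_S\le\frac{\zeta^2a_0}{S^2}+s^2.\tag{12}$$

Take $\lambda U$ and $\epsilon'<\epsilon$ as in the proof of Theorem 1. Choose $\eta>0$ with $2\eta+\epsilon'<\epsilon$ and $\eta^2+\lambda^2C^2\le C^2$.

Run a first phase of $\lceil1/\Delta\rceil$ rounds with the constant gain $\eta$. By (12), it ends with squared error $O(\Delta^2)$. Then run a second phase with gain $\lambda U$ for a fixed number $S$ of rounds. The energy constraint holds, and the two phases eventually fit within $T$ rounds. Lemma 1 and basic composition [2] eventually give $(\epsilon,\xi)$-DP.

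Compare the second phase with an ideal phase that has the same starting point and noise, but unit weights. The ideal iterates are independent of the coins. At each of them, the random weights perturb the averaged gradient by $O(N^{-1/2})$ in $L^2$.

The weighted gradient has Lipschitz constant at most $\zeta C/\gamma$. By induction over the $S$ steps, the two final iterates differ by $O(N^{-1/2})=o(\Delta)$ in $L^2$. Applying (12) to the ideal phase, the final model satisfies

$$\limsup\Delta^{-2}\,\mathbb E|m^T-m^*|^2\le O(S^{-2})+(\lambda\gamma)^{-2}.$$

Let $S\to\infty$, and then $\lambda\uparrow1$. Constant gains give the bound for open protocols.

*Lower bound.* Let $\mathcal W$ be the centered ball of radius $\eta\in(0,1)$, and take

$$L_k(m)=\tfrac12|m|^2-(1-\eta)\langle x_k,m\rangle,\qquad|x_k|\le1.$$

These losses satisfy the hypotheses, and $m^*$ is the projection of $(1-\eta)\bar x$ onto $\mathcal W$. Under the prior of Appendix A, (5) places $\bar x$ within $o(\Delta)$ in $L^2$ of a vector whose norm is uniformly $o(1)$. Hence $\|m^*-(1-\eta)\bar x\|_2=o(\Delta)$.

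By (5) and (6), the learning error is at least $(1-o(1))(1-\eta)^2\Delta^2/\gamma^2$, with $\gamma_0$ in place of $\gamma$ for open protocols. Letting $\eta\downarrow0$ completes the proof. ∎
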